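\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathrm{par}}

\title{A Short Analysis of Leaf Stripping on Uniform Attachment Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Addario-Berry, Brandenberger, Briend, Broutin and Lugosi proved that deleting the leaves of a uniform attachment tree a suitable number of times yields, with probability at least $1-\eps$, a set of at most $\eps^{-\gamma}$ vertices that includes the root. This note gives a shorter proof, in which the size bound follows from one independence observation and Markov's inequality. The proof also shows that all the remaining vertices are among the first $\eps^{-\gamma}$ to arrive.
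\end{abstract}

\maketitle

\section{Introduction}

How well the shape of a random tree reveals its root is a question first studied by Haigh~\cite{Haigh}; for later developments see \cite{SZ,BDL,AFKLT,CDL}.

We consider the \emph{uniform attachment tree}, or random recursive tree, $T_n$. It has vertices $1,\dots,n$ and root $1$, and each vertex $v\ge2$ picks its parent $\pa(v)$ uniformly from $\{1,\dots,v-1\}$, independently of the others. The $(n-1)!$ equally likely outcomes are called \emph{increasing trees}. A root-finding algorithm is shown $T_n$ without its labels or its root, and must return a small \emph{confidence set} that contains vertex $1$ with probability at least $1-\eps$.

Bubeck, Devroye and Lugosi~\cite{BDL} discovered that the size of such a set need not grow with $n$. The smallest possible size is now known to be $\exp(\Theta(\sqrt{\log(1/\eps)}))$ \cite{BDL,AFKLT}, while ranking the vertices by Jordan centrality achieves $O(1/\eps)$ \cite{CDL}. Addario-Berry, Brandenberger, Briend, Broutin and Lugosi~\cite{ABBBL} analyzed a particularly simple rule, \emph{leaf stripping}. Put
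\[
m_n=\Big\lceil e\log n-\frac32\log\log(n+1)\Big\rceil ,
\]
and let $k$ be an integer with $1\le k<m_n$.

\begin{alg}
Starting from $T_n$, perform $m_n-k$ rounds, each of which simultaneously deletes all current leaves. Return the set $R_k(T_n)$ of vertices that survive.
\end{alg}

Our aim is to give a short proof of their main theorem.

\begin{thm}[{\cite[Theorem 1]{ABBBL}}]\label{thm:main}
There are constants $c,\gamma>0$ with the following property. If $\eps\in(0,1)$ and $k=\lceil c\log(2/\eps)\rceil$, then for every $n$ large enough that $m_n>k$,
\[
\P\big\{1\in R_k(T_n)\text{ and }|R_k(T_n)|\le\eps^{-\gamma}\big\}\ge1-\eps .
\]
\end{thm}

Most of the proof in \cite{ABBBL}, which is the only earlier proof we know, concerns the size of $R_k(T_n)$. Its starting point is that every survivor has a tall subtree, and that a tall subtree attached far from the root would make $T_n$ unusually tall. It remains to show that a tall subtree has a good chance of being attached far from the root. For this, \cite{ABBBL} embeds $T_n$ in the Ulam--Harris tree, divides that tree into zones, and builds an involution on increasing trees that exchanges children with siblings in the first $4k$ zones.

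We keep the starting point, but apply it to a single vertex: the \emph{youngest} one with a tall subtree. Whether $v$ is that vertex is decided after time $v$, whereas the depth of $v$ is decided by time $v$. So the youngest such vertex has the usual depth for its label, about $\log v$, and concentration of the height bounds its label. This makes the embedding, the zones and the involution unnecessary. It also controls the labels of the survivors, and not only their number.

\begin{thm}\label{thm:labels}
There is a constant $A$ such that, whenever $1\le k<m_n$,
\[
\P\big\{1\in R_k(T_n)\text{ and }v\le e^{2k}\text{ for all }v\in R_k(T_n)\big\}\ge1-7Ae^{-k/6}.
\]
\end{thm}

\noindent{\bf Remarks.}
\begin{itemize}
\item The only result we use without proof is the concentration of the height of $T_n$, due to Addario-Berry and Ford~\cite{AF}. The proof in \cite{ABBBL} rests on the same result, which is where $m_n$ comes from.
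\item For $\eps\le1/2$, Theorem~\ref{thm:main} follows from Theorem~\ref{thm:labels} by substituting the value of $k$. For $\eps$ close to $1$ we have $\eps^{-\gamma}<2$, so Theorem~\ref{thm:main} also asserts that the output is exactly $\{1\}$ with probability bounded away from zero. This case is not discussed in \cite{ABBBL}, and Lemma~\ref{lem:single} is included only to cover it.
\item A separate result, \cite[Theorem 2]{ABBBL}, states that leaf stripping cannot do better than a power of $1/\eps$. We do not revisit that lower bound, and we do not optimize exponents.
\end{itemize}

\subsection{Notation}
For real $x\ge1$ let $[x]=\{1,\dots,\lfloor x\rfloor\}$. The \emph{depth} $d(v)$ of a vertex is its distance from vertex $1$. The \emph{subtree of $v$} consists of $v$ and its descendants, and its height $h(v)$ is the largest distance from $v$ to one of its vertices. We write $H_n=h(1)$ for the height of $T_n$, abbreviate $R_k(T_n)$ to $R_k$, and set
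\[
S_k=\{v\in[n]:h(v)\ge m_n-k\}.
\]
A leaf is a vertex of degree at most one. (Sparing isolated vertices would change the output only when it is empty, so both theorems hold under that convention too.)

\section{Preliminaries}

\subsection{Surviving vertices}
A path in a tree survives one round of stripping exactly when it can be extended by an edge at both ends. By induction, a vertex survives $r$ rounds exactly when it is the midpoint of a path of length $2r$. At least one half of such a path descends from the midpoint, and both halves do if the midpoint is the root. Hence, for any increasing tree on $[n]$ and $1\le k<m_n$,
\begin{gather}
R_k\subseteq S_k,\label{eq:subset}\\
1\in R_k\iff\text{at least two children of $1$ belong to $S_{k+1}$}.\label{eq:root}
\end{gather}

\subsection{Height and depth in random recursive trees}
By \cite[Corollary 1.3]{AF}, we have $\E H_n=m_n+O(1)$, and for each $a<1/(2e)$ there is $C_a$ such that $\P\{|H_n-\E H_n|\ge x\}\le C_ae^{-ax}$ for all $n,x\ge1$. As $1/6<1/(2e)$, it follows that
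\begin{equation}\label{eq:height}
A:=\sup_{n\ge1}\E\, e^{|H_n-m_n|/6}<\infty .
\end{equation}
This is the constant in Theorem~\ref{thm:labels}. Note that $A\ge1$.

We also need the bound
\begin{equation}\label{eq:depth}
g(v):=\E\, e^{d(v)/6}\ge v^{1/6}.
\end{equation}
The law of $d(v)$ is classical (see Devroye~\cite{Dev}), but \eqref{eq:depth} is quickly checked directly. Conditioning on the parent of $v+1$ gives $v\,g(v+1)=e^{1/6}\sum_{u\le v}g(u)$. Subtracting the same identity for $v-1$, we get
\[
\frac{g(v+1)}{g(v)}=1+\frac{e^{1/6}-1}{v}\ge1+\frac1{6v}\ge\Big(\frac{v+1}{v}\Big)^{1/6},
\]
and \eqref{eq:depth} follows since $g(1)=1$.

\section{Proof of Theorem \ref{thm:labels}}

In view of \eqref{eq:subset}, the theorem follows from the next two lemmas and a union bound.

\subsection{Survival of the root}
Here we follow the argument of \cite[Lemma 3]{ABBBL}.

\begin{lem}\label{lem:root}
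If $1\le k<m_n$, then $\P\{1\notin R_k\}\le6Ae^{-k/6}$.
\end{lem}

\begin{proof}
Since $m_1=1$, we have $n\ge2$. Deleting the edge $\{1,2\}$ leaves two trees, rooted at $1$ and $2$. If both have height at least $m_n-k$, then $1\in R_k$ by \eqref{eq:root}. To form an increasing tree in which a specified one of the two parts has size $j$, we divide up the labels $3,\dots,n$ and choose an increasing tree on each part, in $\binom{n-2}{j-1}(j-1)!\,(n-j-1)!=(n-2)!$ ways. Thus each part has size uniform on $[n-1]$ and, given that its size is $j$, has height distributed as $H_j$.

For $j<n$ we have $m_n-m_j\le1+3\log(n/j)$, so Markov's inequality and \eqref{eq:height} give
\[
\P\{H_j\le m_n-k-1\}\le\P\{m_j-H_j\ge k-3\log(n/j)\}\le Ae^{-k/6}\sqrt{n/j}.
\]
Therefore
\[
\P\{1\notin R_k\}\le\frac{2Ae^{-k/6}}{n-1}\sum_{j=1}^{n-1}\sqrt{\frac nj}\le4Ae^{-k/6}\sqrt{\frac n{n-1}}\le6Ae^{-k/6}.\qedhere
\]
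\end{proof}

\subsection{Size of the confidence set}

\begin{lem}\label{lem:size}
For all $n,k\ge1$, we have $\P\{S_k\not\subseteq[e^{2k}]\}\le Ae^{-k/6}$.
\end{lem}

\begin{proof}
Let $V=\max S_k$, with $V=0$ if $S_k$ is empty, and fix $v\in[n]$. The event $\{V=v\}$ is determined by the subtrees of $v,v+1,\dots,n$, and hence by $(\pa(w):w>v)$. The depth $d(v)$ is determined by $(\pa(w):2\le w\le v)$, so it is independent of this event. Moreover, on $\{V=v\}$ we have $H_n\ge d(v)+h(v)\ge d(v)+m_n-k$. Using \eqref{eq:depth}, these two facts, and \eqref{eq:height}, we obtain
\[
\E\,V^{1/6}\le\sum_{v=1}^n\P\{V=v\}\,\E\,e^{d(v)/6}
=\sum_{v=1}^n\E\big[\mathbf 1_{\{V=v\}}e^{d(v)/6}\big]
\le\E\,e^{(H_n-m_n+k)/6}\le Ae^{k/6}.
\]
By Markov's inequality, $\P\{V>e^{2k}\}\le e^{-k/3}\,\E\,V^{1/6}\le Ae^{-k/6}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Choice of the constants}
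Take $c=6\log_2(14A)\ge6$. Let $\eps\in(0,1)$ and $k=\lceil c\log(2/\eps)\rceil$, and suppose that $m_n>k$. Then
\begin{equation}\label{eq:c}
7Ae^{-k/6}\le7A(\eps/2)^{c/6}=\tfrac12\eps^{c/6}\le\eps/2 .
\end{equation}
By Theorem~\ref{thm:labels}, with probability at least $1-\eps$ we have $1\in R_k$ and $|R_k|\le e^{2k}\le e^24^c\eps^{-2c}$. Given any $\delta\in(0,1)$, choose $\gamma>2c$ so that $(1-\delta)^{2c-\gamma}\ge e^24^c$. The bound on $|R_k|$ is then at most $\eps^{-\gamma}$ whenever $\eps\le1-\delta$. This proves Theorem~\ref{thm:main} for $\eps\in(0,1-\delta]$, with $\gamma$ depending only on $\delta$.

\subsection{Error probabilities close to one}
The remaining values of $\eps$ are handled by a local modification of the tree, in the manner of finite-energy arguments in percolation.

\begin{lem}\label{lem:single}
Suppose that $1\le k<m_n$ and $7Ae^{-k/6}\le1/2$, and let $K=\lfloor e^{2k+2}\rfloor$. Then $\P\{R_k=\{1\}\}\ge1/(2\cdot K!)$.
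\end{lem}

\begin{proof}
Write $r=m_n-k$. By Lemmas~\ref{lem:root} and~\ref{lem:size}, at least half of the increasing trees $t$ on $[n]$ satisfy $1\in R_k$ and $S_{k+1}\subseteq[K]$. Given such a $t$, form an increasing tree $t'$ by making every $v\ne1$ with $h(v)\ge r-1$ a child of the root. Here and below $h$ is computed in $t$. Non-root vertices with $h(v)\le r-1$ keep their subtrees, since none of their descendants is moved.

By \eqref{eq:root}, the root of $t$ has two children with $h\ge r-1$. Following a longest downward path from each, we find two distinct vertices with $h=r-1$. These are children of the root in $t'$, so $1\in R_k(t')$. On the other hand, if $v\ne1$, then all children of $v$ in $t'$ have $h\le r-2$. The subtree of $v$ in $t'$ thus has height at most $r-1$, and $v\notin R_k(t')$ by \eqref{eq:subset}. Hence $R_k(t')=\{1\}$.

Only vertices in $[K]$ have changed parents, so each $t'$ arises from at most $K!$ trees $t$. The lemma follows because $T_n$ is uniform over increasing trees.
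\end{proof}

If $\eps\ge1/2$, then $k\le\lceil c\log4\rceil$. So \eqref{eq:c} and Lemma~\ref{lem:single} provide a constant $\delta\in(0,1/2]$, independent of $\eps$ and $n$, such that $\P\{R_k=\{1\}\}\ge\delta$ for all $\eps\ge1/2$. When $\eps>1-\delta$ this probability exceeds $1-\eps$, and the conclusion of Theorem~\ref{thm:main} holds for every $\gamma>0$. Taking the $\gamma$ that the previous subsection assigns to this $\delta$ completes the proof.\qed

\begin{thebibliography}{9}

\bibitem{ABBBL}
L.~Addario-Berry, A.~Brandenberger, S.~Briend, N.~Broutin, and G.~Lugosi.
Leaf stripping on uniform attachment trees.
\emph{Random Structures \& Algorithms}, 2025. doi:10.1002/rsa.70023.
Our numbering and comparisons refer to the preprint, arXiv:2410.06481.

\bibitem{AFKLT}
L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R.~Langevin, and S.~T\^etu.
Optimal root recovery for uniform attachment trees and $d$-regular growing trees.
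arXiv:2411.18614, 2024.

\bibitem{AF}
L.~Addario-Berry and K.~Ford.
Poisson--Dirichlet branching random walks.
\emph{The Annals of Applied Probability}, 23(1):283--307, 2013.

\bibitem{BDL}
S.~Bubeck, L.~Devroye, and G.~Lugosi.
Finding Adam in random growing trees.
\emph{Random Structures \& Algorithms}, 50(2):158--172, 2017.

\bibitem{CDL}
R.~Coll Josifov, L.~Devroye, and G.~Lugosi.
A study of centrality measures in random recursive trees.
arXiv:2603.19493, 2026.

\bibitem{Dev}
L.~Devroye.
Applications of the theory of records in the study of random trees.
\emph{Acta Informatica}, 26:123--130, 1988.

\bibitem{Haigh}
J.~Haigh.
The recovery of the root of a tree.
\emph{Journal of Applied Probability}, 7(1):79--88, 1970.

\bibitem{SZ}
D.~Shah and T.~Zaman.
Rumors in a network: Who's the culprit?
\emph{IEEE Transactions on Information Theory}, 57(8):5163--5181, 2011.

\end{thebibliography}

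\end{document}
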